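# EXACT RATES OF EMPIRICAL BAYES ESTIMATION FOR A CLASS OF DISCRETE EXPONENTIAL FAMILIES WITH MISSING CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_\theta(X=x)=h(x)\beta(\theta)\theta^x$, where $h(0)>0$ and $h$ has a first zero at $j$. Assume that the support of $h$ has bounded gaps, and that on it $h(x)$ equals $(x!)^{-\nu}$, $\nu\ge0$, up to polynomial factors. Under square loss, the minimax regret of empirical Bayes estimation of $\theta$ over the priors with second moment at most $M$ is shown to have exact order $\varepsilon_n^{j+1}$. Here $\varepsilon_n$ is given explicitly by $\nu$ and the part of the support below $\log n$. When $\varepsilon_n\to0$, the best order that can be guaranteed at every fixed prior with finite second moment is $\varepsilon_n^{2j}$. For the Poisson law conditioned to be even, the minimax regret has order $(\log\log n)^{-2}$. For the Poisson law conditioned on $X\ne1$, it is asymptotic to $1/(4\log^2n)$.

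## § 1. Introduction and Summary

We work with the family

$$p_\theta(x)=h(x)\beta(\theta)\theta^x,\quad x=0,1,2,\cdots,\qquad H(\theta)=\frac1{\beta(\theta)}=\sum_xh(x)\theta^x,\tag{1}$$

where $\theta\in\Theta=\{\theta>0:H(\theta)<\infty\}$. Put $S=\{x:h(x)>0\}$. Two assumptions are made throughout.

(A) $S$ is infinite, $0\in S$, and consecutive elements of $S$ differ by at most $L$. Some positive integer is missing from $S$, and $j$ denotes the smallest one.

(B) There are constants $\nu\ge0$ and $A\ge0$ such that $(x+2)^{-A}\le h(x)(x!)^\nu\le(x+2)^A$ for $x\in S$.

The main examples are the Poisson law ($\nu=1$) and the negative binomial law ($\nu=0$), conditioned on $X\in S$. The prior families are

$$\mathscr F_M=\Big\{G:\int\theta^2dG\le M\Big\},\qquad\mathscr F=\bigcup_{M>0}\mathscr F_M.\tag{2}$$

Write $m_G(x)=\int\beta(\theta)\theta^xdG$. The marginal law of $X$ and the Bayes estimate under square loss are

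$$f_G(x)=h(x)m_G(x),\qquad\delta_G(x)=m_G(x+1)/m_G(x).\tag{3}$$

An empirical Bayes (EB) estimate $\delta_n(x)=\delta_n(X_1,\cdots,X_n;x)$ uses $n$ independent past observations from $f_G$. Its regret, the excess of its risk over the Bayes risk, and the minimax regret are

$$\mathrm{Reg}_G(\delta_n)=\sum_{x\in S}f_G(x)E[\delta_n(x)-\delta_G(x)]^2,\qquad\mathcal R_n(M)=\inf_{\delta_n}\sup_{G\in\mathscr F_M}\mathrm{Reg}_G(\delta_n).\tag{4}$$

The problem goes back to Robbins [1]. Chen [2] proved that if $h$ has no zeros, a modification of Robbins' estimate is asymptotically optimal (a.o.), meaning that its regret tends to zero for every $G\in\mathscr F$. If $h(x)>0=h(x+1)$, the numerator of $\delta_G(x)$ corresponds to no observable cell. For this case Chen proved only a necessary condition for an a.o. estimate to exist: that numerator must be determined by $f_G$.

Optimal rates have since been found for the complete Poisson family. Polyanskiy and Wu [3] obtained the order $n^{-1}(\log n/\log\log n)^2$ for priors on a bounded interval; see also [4]. Shen and Wu [5] obtained $n^{-2/5}$, up to logarithms, for $\mathscr F_M$. Identifiability of power series mixtures is studied in [6], and the regret due to non-identifiability in the binomial case in [7]. I know of no earlier answer, for an infinite support with gaps, to either of the following questions.

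1. How does the minimax regret depend on the set of missing cells?
2. Is a better rate possible if, as in the definition of a.o., the prior stays fixed while $n\to\infty$?

To answer them, define

$$\psi(r)=\exp\Big(2\sum_{x\in S,\ 1\le x\le r}\frac1x\Big),\qquad\varepsilon(k)=\begin{cases}\Big(\displaystyle\int_1^k\psi(r)^{1/\nu}\frac{dr}{r^2}\Big)^{-\nu},&\nu>0,\\[2mm]1/\psi(k),&\nu=0,\end{cases}\tag{5}$$

and put $\varepsilon_n=\varepsilon(\log n)$. The sign $\asymp$ means that the ratio of the two sides stays between positive constants for large values of the argument.

**Theorem 1.** *Under* (A) *and* (B), *for every $M>0$,*

$$\mathcal R_n(M)\asymp\varepsilon_n^{\,j+1}.$$

**Theorem 2.** *Assume* (A), (B) *and $\varepsilon_n\to0$.*

(i) *There is an EB estimate, not depending on $M$, which attains the order in Theorem 1 and satisfies $\mathrm{Reg}_G(\delta_n)=O(\varepsilon_n^{2j})$ for each fixed $G\in\mathscr F$.*

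(ii) *For any EB estimates $\delta_n$, any positive numbers $t_n\to0$ and any $M>0$, there is a $G\in\mathscr F_M$ with $\limsup_n\mathrm{Reg}_G(\delta_n)/(t_n\varepsilon_n^{2j})=\infty$.*

One always has $\varepsilon_n\ge c(\log n)^{-2}$. Thus a single missing cell rules out every polynomial rate, even in the sense of Question 2. If $S$ is eventually periodic with density $d$, then $\psi(r)\asymp r^{2d}$. In that case $\varepsilon_n$ has order $(\log n)^{\nu-2d}$, $(\log\log n)^{-\nu}$ or $1$, according as $2d>\nu$, $2d=\nu$ or $2d<\nu$. This gives the following orders for $\mathcal R_n(M)$.

| Support $S$ | Poisson | Negative binomial |
|---|---|---|
| finitely many cells missing | $(\log n)^{-(j+1)}$ | $(\log n)^{-2(j+1)}$ |
| even numbers | $(\log\log n)^{-2}$ | $(\log n)^{-2}$ |
| multiples of 3 | $1$ | $(\log n)^{-4/3}$ |

The integral in (5) comes from Fuchs [8]. His theorem shows that $\{e^{-t}t^x:x\in S,\ x\geq 1\}$ is complete in $L^2(0,\infty)$ exactly when $\int^\infty\psi(r)r^{-2}dr=\infty$. Malliavin [9] treated general weights. Lemmas 3 and 4 below are quantitative counterparts of the two halves of that criterion, with finitely many exponents and inexact data. The scale $1/\psi$ is familiar from Müntz–Jackson theory [10], and the scale $1/\log k$ from polynomial approximation with the weight $e^{-|t|}$ [11]. For the use of complex analysis together with two-point bounds in Poisson mixtures, see [12].

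Theorems 1 and 2 are proved in § 2. In § 3 the exact constant is found for the Poisson law without the cell $1$.

## § 2. Proof of the Theorems

Positive constants $c,C$ may change from line to line. They depend only on $h$ and $M$, unless a subscript shows otherwise. We write $z=u+iy$, $\lambda=\log\psi$, $\Lambda_k=S\cap[1,k]$, and $\rho=1/\nu$ when $\nu>0$. The unit mass at $\theta$ is $\Delta_\theta$, and $0^0=1$.

From (5),

$$\psi(2r)\le e^2\psi(r)\quad(r>0),\qquad\psi(r)\le e^2r^2\quad(r\ge1).\tag{6}$$

The integral in (5) is at most $\psi(k)^\rho$. The same integral over $[k/2,k]$ or $[k,2k]$ has order $\psi(k)^\rho/k$. Hence, for $k\ge2$ and all $\nu\ge0$,

$$c\,\varepsilon(k)\le\varepsilon(2k)\le\varepsilon(k),\qquad ck^{-2}\le\varepsilon(k)\le Ck^\nu/\psi(k).\tag{7}$$

So $\varepsilon(k)\asymp\varepsilon_n$ when $k\asymp\log n$, and negative powers of $n$ are negligible against powers of $\varepsilon_n$. Note also that $\beta(\theta)\theta^x$ is bounded for each fixed $x\ge0$, because $S$ is infinite and contains $0$.

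We begin with two preliminary lemmas, and then prove (a) the lower bounds and (b) the upper bounds.

**Lemma 1.** (i) *If $\nu>0$, then $c\exp(c\theta^\rho)\le H(\theta)\le C\exp(C\theta^\rho)$.*

(ii) *Let $x\in S$, $x\ge1$ and $s=\theta/x^\nu$. For every $K>0$,*

$$(1+s)^Kp_\theta(x)\le C_Kx^{-K}\qquad\text{if }|s-1|\ge x^{-1/4}.$$

*Proof.* (i) By (B),

$$H(\theta)\le C\sum_x2^{-x}\big[(4\theta)^{\rho x}/x!\big]^\nu\le C\exp(\nu(4\theta)^\rho).$$

For large $\theta$, take $x\in S\cap[\theta^\rho/2-L,\theta^\rho/2]$. Then $H(\theta)\ge h(x)\theta^x\ge(x+2)^{-A}2^{\nu x}$. For bounded $\theta$ use $H\ge h(0)$.

(ii) For any $x'\in S$ we have $p_\theta(x)\le\theta^{x-x'}h(x)/h(x')$. If $x$ is large, choose $x'$ on either side of $x$, at a distance between $\sqrt x$ and $\sqrt x+L$. Since $(x'-x)^2/x$ is bounded, (B) gives

$$p_\theta(x)\le Cx^{2A}\min(s,1/s)^{\sqrt x}.$$

Split the last factor into two equal powers. One of them, multiplied by $(1+s)^K$, is at most $2^K$ once $\sqrt x\ge2K$. The other is at most $\exp(-x^{1/4}/4)$. The finitely many remaining $x$ are covered by the boundedness of $(1+\theta)^Kp_\theta(x)$. ∎

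The next estimate is essentially that of Fuchs [8]. A proof is included because uniformity in $k$ is needed.

**Lemma 2.** *Let $B(z)=\prod_{x\in\Lambda_k}\frac{x-z}{x+z}e^{2z/x}$. There is an absolute constant $C_0>0$ such that, for $u\ge0$,*

$$\log|B(z)|\le u[\lambda(|z|\wedge k)+C_0].$$

*If moreover $\mathrm{dist}(z,\Lambda_k)\ge1/4$, then $\log|B(z)|\ge u[\lambda(|z|\wedge k)-C_0]$.*

*Proof.* Put $r=|z|$. For $x>2r$, expand the logarithm of the factor in odd powers of $z/x$ and use $|\mathrm{Re}\,z^{2l+1}|\le(2l+1)ur^{2l}$. Its real part is at most $3ur^2/x^3$ in absolute value, and these bounds sum to $O(u)$.

For $x\le2r$, the exponential factors contribute $u\lambda(r\wedge k)+O(u)$. It remains to consider

$$\Sigma=\sum_{x\in\Lambda_k,\ x\le2r}\log\Big|\frac{x+z}{x-z}\Big|\ge0,$$

and to show that $\Sigma\le Cu$ under the distance condition. If $u\le r/2$, each of the at most $2r$ terms is bounded by $2xu/y^2\le6u/r$. If $u>r/2$, Stirling's formula gives

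$$\Sigma\le\sum_{1\le x\le2r}\log\frac{3r}{\max(1/4,|x-u|)}\le Cr\le2Cu.\qquad∎$$

### (a) The lower bounds

We write $f_\pm,m_\pm,\delta_\pm$ for the quantities belonging to priors $G_\pm$.

**Lemma 3.** *For every large integer $k$ there are $G_+,G_-\in\mathscr F_M$ with*

$$\sum_x|f_+(x)-f_-(x)|\le Ce^{-k},\qquad m_\pm(j-1)\asymp\varepsilon(k)^{j-1},\qquad|m_+(j)-m_-(j)|\ge c\,\varepsilon(k)^j.\tag{8}$$

*Proof.* Let $\gamma$ be a small constant multiple of $\varepsilon(k)$. By (7) we may require

$$\gamma\le\varepsilon(k),\qquad\gamma^2\le M/2,\qquad\gamma\psi(k)\le e^{-\nu-2}k^\nu.\tag{9}$$

Put $N(t)=(j+1)t+K(\gamma e^t)^\rho$, omitting the second term if $\nu=0$. By Lemma 1(i) and (9), the constant $K>0$ can be chosen so that

$$(1+\theta^2)H(\theta)\le Ce^{N(t)-(j+1)t}\qquad\text{for }\theta=\gamma e^t,\ t\le\lambda(k).\tag{10}$$

Let $\omega(r)=N(\lambda(r\wedge k)+C_0)$ for $r\ge1$. This is a positive, nondecreasing, right-continuous step function. By (5), (6) and (9), $\int_1^\infty\omega(r)r^{-2}dr\le C$.

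For integers $1\le l\le3\omega(k)$, put $r_l=\min\{r\ge1:3\omega(r)\ge l\}$. Exactly $\lfloor3\omega(r)\rfloor$ of these points lie in $[1,r]$, so

$$\sum_l1/r_l\le3\int_1^\infty\omega(r)r^{-2}dr\le C.\tag{11}$$

Following a classical device for non-quasi-analytic classes, set

$$\Phi(z)=\prod_l(1+z/r_l)^{-1},\qquad F(z)=\frac{zB(z)\Phi(z)}{(1+z)^3}.$$

For $u\ge0$ every factor of $\Phi$ has modulus at most $1$, and at most $2^{-1/2}$ if $r_l\le|z|$. Thus

$$|\Phi(z)|\le\sqrt2\,e^{-\omega(|z|)}\qquad(u\ge0,\ |z|\ge1).\tag{12}$$

The function $F$ vanishes on $S\cap[0,k]$. By Lemma 2 and (11), $|F(j)|\ge c$.

Now $F(z)e^{-z\lambda(k)}$ is rational, is $O(|z|^{-2})$ at infinity, and has no pole in $u>-1$. Therefore

$$g(t)=\frac1{2\pi}\int_{-\infty}^\infty F(u+iy)e^{-(u+iy)t}dy$$

is a real function which does not depend on $u>-1$. We use three choices of $u$.

First, letting $u\to\infty$ shows that $g(t)=0$ for $t>\lambda(k)$.

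Second, take $u=-1/2$. On this line $\Phi$ is bounded by (11), and $B$ is bounded by Lemma 2 and the identity $B(-z)=1/B(z)$. Hence $|g(t)|\le Ce^{t/2}$.

Third, take $u=N'(t)\ge2$ and put $t'=\lambda(|z|\wedge k)+C_0$. Lemma 2, (12) and the convexity of $N$ give

$$|F(z)e^{-zt}|\le\sqrt2\,|1+z|^{-2}e^{u(t'-t)-N(t')}\le\sqrt2\,|1+z|^{-2}e^{-N(t)}.$$

Hence $|g(t)|\le Ce^{-N(t)}$.

Let $\mu$ be the image of $g(t)dt$ under $\theta=\gamma e^t$. It is carried by $(0,\gamma\psi(k)]\subset\Theta$. Fourier inversion, the bounds on $g$ and (10) give

$$\int\theta^xd\mu=\gamma^xF(x)\quad(x\ge0),\qquad\int(1+\theta^2)H\,d|\mu|\le C,\qquad\int\theta^{j-1}d|\mu|\le C\gamma^{j-1}.\tag{13}$$

By (9) and $x!\ge(x/e)^x$,

$$\sum_{x\in S}h(x)\Big|\int\theta^xd\mu\Big|\le C\sum_{x>k}(x+2)^Ae^{-2x}\le Ce^{-k}.\tag{14}$$

Let $\mu^\pm$ be the positive and negative parts of $\mu$. Define

$$G_\pm=c_0H\mu^\pm+w_\pm\Delta_\gamma,$$

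where $w_\pm$ makes the total mass one. For a small constant $c_0$, (9) and (13) show that $w_\pm\in[1/2,1]$ and $G_\pm\in\mathscr F_M$. By (14), $|w_+-w_-|=c_0|\int H\,d\mu|\le Ce^{-k}$. Finally,

$$m_\pm(x)=c_0\int\theta^xd\mu^\pm+w_\pm\beta(\gamma)\gamma^x,\qquad\beta(\gamma)\asymp1.$$

So (8) follows from (13), (14), $|F(j)|\ge c$ and $\gamma\ge ck^{-2}$. ∎

For any two priors $G_\pm\in\mathscr F$, let $V$ be the total variation distance between the two laws of $(X_1,\cdots,X_n)$. Integrate the inequality $(d-\delta_+)^2+(d-\delta_-)^2\ge\frac12(\delta_+-\delta_-)^2$ against the minimum of these laws. This gives Le Cam's bound, in which all functions are evaluated at $j-1$:

$$\max_\pm\mathrm{Reg}_{G_\pm}(\delta_n)\ge\tfrac14(1-V)\min(f_+,f_-)\,(\delta_+-\delta_-)^2.\tag{15}$$

Since $m_-(j)\le C$, we also have

$$|\delta_+(j-1)-\delta_-(j-1)|\ge\frac{|m_+(j)-m_-(j)|}{m_+(j-1)}-C\,\frac{|f_+(j-1)-f_-(j-1)|}{m_+(j-1)\,m_-(j-1)}.\tag{16}$$

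Take the priors of Lemma 3 with $k=\lceil2\log n\rceil$. Then $V\le C/n$, the right side of (16) is at least $c\varepsilon_n$, and $f_\pm(j-1)\ge c\varepsilon_n^{j-1}$. Now (15) gives the lower bound in Theorem 1.

For Theorem 2(ii), choose large $n_1<n_2<\cdots$ with $t_{n_l}\le8^{-l}$. Let $G_\pm^{(l)}$ be the pair just used for $n=n_l$. For a sequence of signs $\tau$, put

$$G_\tau=\sum_{l\ge1}2^{-l}G^{(l)}_{\tau_l}\in\mathscr F_M.$$

The first summand shows that $m_{G_\tau}(j-1)$ is bounded below uniformly in $\tau$. It is also bounded above.

Changing the sign $\tau_l$ changes the marginal law by at most $C2^{-l}n_l^{-2}$ in total variation, and changes $m_{G_\tau}(j)$ by at least $c2^{-l}\varepsilon_{n_l}^j$. By (15) and (16), for large $l$ at least one of the two sequences satisfies

$$\mathrm{Reg}_{G_\tau}(\delta_{n_l})\ge c'4^{-l}\varepsilon_{n_l}^{2j}\ge c'2^l\,t_{n_l}\varepsilon_{n_l}^{2j},\tag{17}$$

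where $c'>0$ depends on neither $l$ nor $\tau$. If the signs are independent and fair, (17) therefore has probability at least $1/2$ for each large $l$. So with probability at least $1/2$ it holds for infinitely many $l$. This proves Theorem 2(ii).

### (b) The upper bounds

If $\varepsilon_n\not\to0$, then $\varepsilon_n\asymp1$, and the estimate $0$, whose regret is at most $M$, completes the proof of Theorem 1. From now on let $\varepsilon_n\to0$. The main step is the following lemma.

**Lemma 4.** *Let $C_1\ge1$, and let $k\ge8$ be an integer. Suppose that $F$ is continuous in $u\ge0$, analytic in $u>0$, and satisfies*

$$|F(z)|\le(C_1u)^{\nu u}\quad(u\ge0),\qquad|F(x)|\le e^{-(5+\nu)k}k^{\nu x}\quad(x\in\Lambda_k).$$

*Then, with $C$ depending only on $C_1$ and $h$,*

$$|F(z)|\le3\big[C\varepsilon(k)(1+|z|)^{2+\nu}\big]^u\qquad(u\ge0).\tag{18}$$

*Proof.* For $|z|\ge k/4$, (18) follows from the first hypothesis and $\varepsilon(k)\ge ck^{-2}$. It remains to treat $|z|\le k/4$.

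Let $P$ be the polynomial of degree at most $k$ which equals $F(x)k^{-\nu x}$ on $\Lambda_k$ and vanishes at the other integers of $[0,k]$. For $|z|\le k$, Lagrange's formula gives

$$|P(z)|\le e^{-(5+\nu)k}(4k)^k/k!\le e^{-(2+\nu)k}.$$

Put $F_1(z)=k^{\nu z}P(z)$. Since $(k/u)^u\le e^k$,

$$|F_1(z)|\le(k^{-2}u^{2+\nu})^u\le u^{\nu u}\qquad(u\ge0,\ |z|\le k).\tag{19}$$

The function $\varphi=(F-F_1)/(2B)$ is analytic in $u>0$ and continuous in $u\ge0$. If it vanishes identically, (19) finishes the proof, so assume that it does not. By Lemma 2,

$$\log|\varphi(z)|\le u[\nu\log(C_1u)-\lambda(|z|)+C_0]\qquad\text{if }|z|\le k,\ \mathrm{dist}(z,\Lambda_k)\ge\tfrac14.\tag{20}$$

Let $D_r=\{|z|\le r,\ u\ge0\}$. For $1\le r\le k/2$, let $\sigma(r)$ be the least number such that $\log|\varphi|\le\sigma(r)u$ on $D_r$. Take $r'\in[r,r+1]$ with $r'-\frac12$ an integer. Then (20) holds on the whole boundary of $D_{r'}$, and the maximum principle gives

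$$e^{\sigma(r)}\le Cr^\nu/\psi(r).\tag{21}$$

We claim that

$$e^{\sigma(r)}\le Cr^\nu\varepsilon(k)\qquad(1\le r\le k/4).\tag{22}$$

If $\nu=0$, this follows from $\sigma(r)\le\sigma(k/2)$ and (21). Let $\nu>0$, and put

$$w(r)=e^{-\rho\sigma(r)},\qquad b(r)=\psi(r)^\rho/r.$$

Then (21) says that $w(r)\ge cb(r)$. We show that each halving of the radius brings a further gain:

$$w(r/2)\ge w(r)+cb(r)\qquad(2\le r\le k/2).\tag{23}$$

Set $u_0=c_1rb(r)/w(r)=c_1(\psi(r)e^{\sigma(r)})^\rho$. Choose the constant $c_1$ so small that $u_0\le r/8$ and $\nu\log(C_1c_1)+C_0+2\le-1$. The subharmonic function $v=\log|\varphi|-\sigma(r)u$ is nonpositive on $D_r$. By (20) and (6), $v\le-u_0$ on the left side of the rectangle

$$u_0\le u\le r/2,\qquad5r/8\le y\le3r/4,$$

which lies in $D_r$. With $\xi=8\pi/r$, the maximum principle in this rectangle gives

$$v(z)\le-u_0\sin\big(\xi(y-5r/8)\big)\frac{\sinh(\xi(r/2-u))}{\sinh(\xi(r/2-u_0))}.$$

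Hence $v\le-cu_0$ on $rE$, where $E$ is the closed disc with centre $\frac14+\frac{11}{16}i$ and radius $\frac1{32}$.

Let $\Omega$ be the harmonic function on the interior of $D_1\setminus E$ with boundary values $1$ on $\partial E$ and $0$ on $\partial D_1$. It is a fixed positive function, and by Hopf's lemma its inward derivative is positive on the segment $[-i/2,i/2]$. Thus $\Omega(z)\ge cu$ on $D_{1/2}$. The maximum principle now gives

$$v(z)\le-cu_0\Omega(z/r)\le-cu_0u/r\qquad\text{on }D_{r/2}.$$

So $\sigma(r/2)\le\sigma(r)-cu_0/r$, and $w(r/2)\ge w(r)(1+c\rho u_0/r)$. This is (23).

Let $1\le r\le k/4$. Apply (23) at the radii $2r,4r,\cdots$ not exceeding $k/2$, and use $w(r)\ge cb(r)$ and (6). We get

$$w(r)\ge c\sum_{l\ge0,\ 2^lr\le k/2}b(2^lr)\ge c\int_r^k\psi(t)^\rho t^{-2}dt.$$

Also $\int_1^r\psi(t)^\rho t^{-2}dt\le\psi(r)^\rho\le Crw(r)$. Adding the two estimates gives $\varepsilon(k)^{-\rho}\le Crw(r)$, which is (22).

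Finally, take $r=\max(1,|z|)$. By (22), Lemma 2 and (6),

$$|F(z)-F_1(z)|=2|\varphi(z)B(z)|\le2[C\varepsilon(k)r^{2+\nu}]^u.$$

Together with (19) and (7), this proves (18). ∎

Put $a_G(x)=h(x)m_G(x+1)=\int\theta p_\theta(x)dG$, so that $\delta_G=a_G/f_G$. Put also $\eta=2n^{-1/3}$. For two priors $G,G'$ we abbreviate the corresponding functions to $f,m,a$ and $f',m',a'$.

**Lemma 5.** *Let $n$ be large, and let $G,G'$ be any priors with $\sup_x|f(x)-f'(x)|\le\eta$. Then for $x\in S$,*

$$|m(x+1)-m'(x+1)|\le C\big[C\varepsilon_n(x+2)^{2+\nu}\big]^{x+1},\tag{24}$$

$$[m(x+1)-m'(x+1)]^2\le C[m(x)+m'(x)]\big[C\varepsilon_n(x+3)^{2+\nu}\big]^{x+2}.\tag{25}$$

*If $x\ge1$, then also, for every positive integer $q$,*

$$[a(x)-a'(x)]^2\le C_qx^{2\nu+4A}\eta^2+C_q[f(x)+f'(x)]x^{2\nu-q/2}.\tag{26}$$

*Proof.* Let $F(z)=c\int\theta^z\beta(\theta)\,d(G-G')$. For a small constant $c$ and a suitable $C_1$, it satisfies $|F(z)|\le(C_1u)^{\nu u}$. This follows from Lemma 1(i) if $\nu>0$, and from $\Theta\subset(0,1]$ if $\nu=0$.

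Take $k=\lfloor(\log n)/(20+4\nu)\rfloor$. For $x\in\Lambda_k$ and large $n$,

$$|F(x)|\le\eta(k+2)^Ak^{\nu x}\le n^{-1/4}k^{\nu x}\le e^{-(5+\nu)k}k^{\nu x}.$$

So Lemma 4 applies and gives (24).

Next consider $F(z)e^{(z-x-1)^2}$ in the strip $x\le u\le x+2$, where it is bounded. On the left edge its modulus is at most $C[m(x)+m'(x)]$. On the right edge use (18) and

$$(x+3+|y|)^{x+2}\le(x+3)^{x+2}e^{|y|}.$$

The modulus there is at most $C[C\varepsilon_n(x+3)^{2+\nu}]^{x+2}$. The three lines theorem gives (25).

For (26), let $x+d_1<\cdots<x+d_q$ be consecutive elements of $S$, with $d_1=0$. Solve the Vandermonde system $\sum_ic_id_i^{\,l}=1$, $0\le l<q$. Then $Q(s)=s-\sum_ic_is^{d_i}$ vanishes to order at least $q$ at $s=1$. Since $d_q\le qL$, only finitely many such polynomials occur. Hence $|c_i|\le C_q$ and $|Q(s)|\le C_q|s-1|^q(1+s)^{qL}$ for $s\ge0$.

With $s=\theta/x^\nu$, Lemma 1(ii) gives $Q(s)^2p_\theta(x)\le C_qx^{-q/2}$ for all $\theta$. Moreover

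$$\theta p_\theta(x)=x^\nu Q(s)p_\theta(x)+\sum_ic_ix^{\nu(1-d_i)}\frac{h(x)}{h(x+d_i)}\,p_\theta(x+d_i),$$

and by (B) the coefficients in the sum are at most $C_qx^{\nu+2A}$ in absolute value. Integrate against $G-G'$ and apply the Cauchy–Schwarz inequality to the first term. This gives (26). ∎

We can now define the estimate. It combines a minimum distance fit, as in [4], with regularization and truncation, as in [5]. Let $\hat f$ be the empirical law of $X_1,\cdots,X_n$. Choose any prior $G'$ with $\sup_x|f'(x)-\hat f(x)|\le n^{-1/3}$, or a fixed prior if there is none. Define $T$ by $T^{2\nu+4A+1}=n^{1/12}$, and put

$$\delta_n(x)=\begin{cases}a'(x)/(f'(x)+2\eta),&x\le T,\\x^\nu,&x>T.\end{cases}\tag{27}$$

Let the true prior be $G\in\mathscr F_M$, and let $n$ be large. If $x>T$ and $|\theta/x^\nu-1|<x^{-1/4}$, then $|\theta-x^\nu|\le2\theta T^{-1/4}$. So Jensen's inequality and Lemma 1(ii) bound the contribution of $x>T$ to the regret by

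$$\int\sum_{x>T}(\theta-x^\nu)^2p_\theta(x)\,dG\le CT^{-1/2}.\tag{28}$$

Lemma 1(ii) also gives $\theta^4p_\theta(x)\le C(x+1)^{4\nu}$. By Hölder's inequality, for every prior,

$$a(x)\le C(x+1)^\nu f(x)^{3/4}.\tag{29}$$

In particular $\delta_n(x)^2\le CT^{2\nu}\eta^{-1/2}$ for $x\le T$. By Chebyshev's inequality, the event $\sup_x|\hat f(x)-f(x)|>n^{-1/3}$ has probability at most $n^{-1/3}$. Since $\sum f\delta_G^2\le M$, this event contributes $O(n^{-1/12})$ to the regret over $x\le T$.

Outside this event, $\sup_x|f-f'|\le\eta$. For $x\in S$, $x\le T$, write

$$\delta_n-\delta_G=\frac{a'-a}{f'+2\eta}+\frac af\cdot\frac{f-f'-2\eta}{f'+2\eta}.$$

Using $f'+2\eta\ge f+\eta$ and (29), we obtain

$$f(x)[\delta_n(x)-\delta_G(x)]^2\le4U(x)+C(x+1)^{2\nu}\eta^{1/2},\qquad U=\frac{(a-a')^2}{f+f'+\eta}.\tag{30}$$

The last terms sum to $O(n^{-1/12})$. To sum $U$, put $x_0=\varepsilon_n^{-1/(4+2\nu)}$ and distinguish four ranges.

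1. If $x\le j-2$, then $x+1\in S$ and $U(x)\le C\eta$.
2. If $j-1\le x<4j$, then (25) gives $U(x)\le C\varepsilon_n^{j+1}$, while (24) gives $U(x)\le C\varepsilon_n^{2j}/f_G(x)$.
3. If $4j\le x\le x_0$, then (25) and (B) give $U(x)\le(C\varepsilon_n^{1/2})^{x+2}$. These terms sum to $O(\varepsilon_n^{2j})$.
4. If $x_0<x\le T$, use (26) with a large fixed $q$. The sum is at most $Cn^{1/12}\eta+Cx_0^{2\nu+1-q/2}=O(\varepsilon_n^{2j})$.

Thus everything outside the second range contributes $O(\varepsilon_n^{2j})$, uniformly on $\mathscr F_M$. Since $2j\ge j+1$, the first bound in that range gives the upper bound of Theorem 1. The second gives the fixed-prior bound of Theorem 2(i), because $f_G(x)>0$ on $S$. Both theorems are proved. ∎

## § 3. Further Results

### 1. The exact constant for the Poisson law without the cell 1

**Theorem 3.** *Let $h(1)=0$ and $h(x)=1/x!$ for $x\ne1$. Then, for every $M>0$,*

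$$\lim_{n\to\infty}(\log n)^2\,\mathcal R_n(M)=\tfrac14.$$

The proof transfers to this problem the extremal function and measure of Bernstein's inequality for the second derivative, in the variable $\sqrt\theta$.

*Proof.* Let $\bar p_\theta(x)=e^{-\theta}\theta^x/x!$. Then $p_\theta(x)=\bar p_\theta(x)/(1-\theta e^{-\theta})$ for $x\ne1$, and $\beta(\theta)e^\theta\le2$. The Laguerre polynomials

$$\ell_x(\omega)=L_x^{(-1/2)}(\omega^2/4)=4^{-x}\binom{2x}x\sum_{i=0}^x\binom xi\frac{i!\,(-\omega^2)^i}{(2i)!}$$

have the generating function

$$\sum_x\ell_x(\omega)\zeta^x=(1-\zeta)^{-1/2}\exp\Big(-\frac{\omega^2\zeta}{4(1-\zeta)}\Big),\qquad|\zeta|<1.$$

In the unit disc $\mathrm{Re}[-\zeta/(1-\zeta)]\le1/2$, and the circular means of $|1-\zeta|^{-1/2}$ are bounded. Cauchy's formula therefore gives

$$|\ell_x(\omega)|\le Ce^{\omega^2/8}\qquad\text{for real }\omega.\tag{31}$$

We need two identities:

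$$\cos(\omega\sqrt\theta)=\sum_x4^x\binom{2x}x^{-1}\ell_x(\omega)\bar p_\theta(x),\tag{32}$$

$$\bar p_\theta(x)=\frac1{\sqrt{4\pi}}\int_{-\infty}^\infty\cos(\omega\sqrt\theta)e^{-\omega^2/4}\ell_x(\omega)\,d\omega.\tag{33}$$

The first follows by multiplying the series of $e^\theta$ and $\cos(\omega\sqrt\theta)$. The second follows by comparing powers of $\zeta$ in the Gaussian Fourier integral for $e^{-(1-\zeta)\theta}$.

Fix $\tau\in(0,1)$. Constants may now depend on $\tau$.

*Upper bound.* For $x\ge2$ use (27). Since $x+1\in S$, we have $U(x)\le(x+1)^2\eta$ in (30). So these cells contribute $O(n^{-c})$ in total.

For $x=0$, put $\sigma^2=4(1-\tau)\log n$. Let $Y$ be the sum of 40 independent variables uniform on $[-\sqrt\sigma,\sqrt\sigma]$, and set

$$Q(\theta)=E\cos\big((\sigma+Y)\sqrt\theta\big)=\cos(\sigma\sqrt\theta)\Big(\frac{\sin\sqrt{\sigma\theta}}{\sqrt{\sigma\theta}}\Big)^{40}.$$

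By (31) and (32), $Q(\theta)=\sum_xb_x\bar p_\theta(x)$, where

$$|b_x|\le C\sqrt{x+1}\;n^{(1-\tau)/2+o(1)},\qquad b_1=1-\tfrac12E(\sigma+Y)^2\sim-\sigma^2/2.$$

Put $\kappa=2\sigma^{-10}$ and

$$\hat m=-\frac1{nb_1}\sum_{i=1}^nb_{X_i},\qquad\delta_n(0)=\frac{\hat m}{\hat f(0)+\kappa}.$$

The estimates below are uniform in $G\in\mathscr F_M$, and $f$ stands for $f_G(0)=\int\beta\,dG$. Splitting the integral at $\theta=\sigma^{-1/2}$ gives

$$|E\hat m-m_G(1)|=\frac1{|b_1|}\Big|\int\beta(\theta)e^\theta Q(\theta)\,dG\Big|\le(2+o(1))\sigma^{-2}(f+\kappa).$$

Since $EX\le2\sqrt M$, the variance of $\hat m$ is $O(n^{-\tau/2})$. The variance of $\hat f(0)$ is at most $1/n$, and $E\hat m$ is bounded. Hence $\delta_n(0)-E\hat m/(f+\kappa)$ has mean square $O(n^{-c})$. Lastly, by (29),

$$\sqrt f\,\Big|\frac{m_G(1)}{f+\kappa}-\delta_G(0)\Big|\le\frac{Cf^{1/4}\kappa}{f+\kappa}\le C\kappa^{1/4}=o(\sigma^{-2}).$$

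Combining these three estimates and using $f\le1$, we get $\mathcal R_n(M)\le(4+o(1))\sigma^{-4}$. That is,

$$\limsup_n(\log n)^2\mathcal R_n(M)\le\frac1{4(1-\tau)^2}.\tag{34}$$

*Lower bound.* Now put $\sigma^2=4(1+\tau)\log n$. For $b>1$, the $2b$-periodic function equal to $y^2$ on $[-b,b]$ has cosine coefficients with absolute sum $b^2$. Convolve it with a smooth even probability density supported in $[1-b,b-1]$, and subtract the variance of that density. If $b$ is close to $1$, we obtain numbers $d_l$, decreasing faster than any power of $l$, with

$$\sum_{l\ge0}d_l\cos(\pi ly/b)=y^2\quad(|y|\le1),\qquad\sum_ld_l=0,\qquad\sum_l|d_l|\le1+\tau.$$

Allow the value $\theta=0$ for the moment. Put $\theta_l=(\pi l/(b\sigma))^2$ and

$$\mu=\sum_ld_l\Delta_{\theta_l}-2\sigma^{-2}\Delta_0.$$

On the functions $\phi(\theta)=\cos(\omega\sqrt\theta)$ with $|\omega|\le\sigma$, integration against $\mu$ agrees with the functional $-2\sigma^{-2}[\phi(0)+\phi'(0)]$. This functional sends $\bar p_\theta(x)$ to $-2\sigma^{-2}I_{(x=1)}$. So by (31) and (33), the numbers

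$$e_x=\int\bar p_\theta(x)\,d\mu+2\sigma^{-2}I_{(x=1)}$$

are at most $C\int_\sigma^\infty(\omega/\sigma)^2e^{-\omega^2/8}d\omega\le Ce^{-\sigma^2/8}$ in absolute value. Also, each moment of $|\mu|$ is bounded in $n$, and these are the factorial moments of $\int\bar p_\theta(\cdot)\,d|\mu|$. Hence, for every $K$,

$$|e_x|\le\min\big(Cn^{-(1+\tau)/2},\ C_K(x+1)^{-K}\big).\tag{35}$$

Moreover $\sum_xe_x=0$.

Let $\tilde\mu=(1-\theta e^{-\theta})\mu$, and let $Z_\pm$ be the total masses of $\tilde\mu^\pm$. Then

$$\int p_\theta(x)\,d\tilde\mu=e_x\quad(x\ne1),\qquad\int\beta(\theta)\theta\,d\tilde\mu=e_1-2\sigma^{-2},\qquad Z_+-Z_-=-e_1.$$

As $n\to\infty$, the second moment of $|\tilde\mu|$ tends to zero, and $Z_\pm\to\frac12\sum|d_l|\in[\frac12,\frac{1+\tau}2]$.

Let $G_0$ have density $3\theta_*^3\theta^{-4}$ on $\theta>\theta_*=\sqrt{M/3}$. Then $G_0\in\mathscr F_M$ and $f_{G_0}(x)\ge c(x+1)^{-4}$ on $S$. Define

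$$G_\pm=(1-\tau)\tilde\mu^\pm/Z_\pm+\tau G_0.$$

These priors have second moment $\tau M+o(1)$, and $f_+(x)-f_-(x)$ obeys bounds of the form (35). Multiply the first bound, raised to the power $2-\tau/2$, by the second, raised to the power $\tau/2$. With $K$ large this gives

$$\sum_{x\in S}\frac{[f_+(x)-f_-(x)]^2}{f_-(x)}\le Cn^{-(1+\tau)(1-\tau/4)}=o(1/n).$$

Hence $V\to0$. Furthermore,

$$1-\tau-o(1)\le f_\pm(0)\le1,\qquad|m_+(1)-m_-(1)|\ge(4-o(1))\frac{1-\tau}{1+\tau}\,\sigma^{-2}.$$

Move any atom at $0$ to the point $n^{-2}$. The priors then belong to $\mathscr F_M$ for large $n$. The marginal laws change by $O(n^{-2})$ in total variation, and so do the numbers $m_\pm(1)$. Now (15) and (16) give

$$\liminf_n(\log n)^2\mathcal R_n(M)\ge\frac{(1-\tau)^3}{4(1+\tau)^4}.\tag{36}$$

Letting $\tau\to0$ in (34) and (36) proves the theorem. ∎

### 2. Remarks on the assumptions

The requirement $0\in S$ is a normalization. If $s_0=\min S>0$, then $X-s_0$ has a law of the form (1) with $h(x+s_0)$ in place of $h(x)$, and (B) is preserved. In this way Theorems 1 and 2 also cover the logarithmic distribution with bounded gaps in its support.

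The bound $L$ on the gaps is needed only for the upper bounds. The lower bounds in Theorems 1 and 2 hold, with the same proofs, for every infinite $S$ that contains $0$, misses some positive integer and satisfies (B). No matching upper bound is claimed when the gaps are unbounded.

## References

[1] Robbins, H., An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1** (1956), 157–163.

[2] Chen Xiru, Asymptotically optimal empirical Bayes estimation for parameter of one-dimensional discrete exponential families, *Chin. Ann. of Math.*, **4B** (1) (1983).

[3] Polyanskiy, Y. and Wu, Y., Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943 (2021).

[4] Jana, S., Polyanskiy, Y. and Wu, Y., Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods, arXiv:2209.01328 (2022).

[5] Shen, Y. and Wu, Y., Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)?, arXiv:2211.12692 (2022).

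[6] Sapatinas, T., Identifiability of mixtures of power-series distributions and related characterizations, *Ann. Inst. Statist. Math.*, **47** (1995), 447–459.

[7] Li, X. and Yang, C., Recalibrating many questions with few labels: Minimax rates and identification limits, arXiv:2610.18488 (2026).

[8] Fuchs, W. H. J., On the closure of $\{e^{-t}t^{a_\nu}\}$, *Proc. Cambridge Philos. Soc.*, **42** (1946), 91–105.

[9] Malliavin, P., Sur quelques procédés d'extrapolation, *Acta Math.*, **93** (1955), 179–255.

[10] Newman, D. J., A Müntz–Jackson theorem, *Amer. J. Math.*, **87** (1965), 940–944.

[11] Freud, G., Giroux, A. and Rahman, Q. I., Sur l'approximation polynomiale avec poids $\exp(-|x|)$, *Canad. J. Math.*, **30** (1978), 358–372.

[12] Polyanskiy, Y. and Wu, Y., Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616 (2019).
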